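# Chiral ring counting and random partitions: Gumbel, KPZ and Tracy–Widom laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free chiral ring of the generalized clover quiver consists of the invariants of several $N\times N$ matrices. We ask what fraction of the multi-trace operators with given charges remains independent at rank $N$. Let $n$ be the total charge, and let $K$ be the charge not carried by the most frequent field. As $n\to\infty$, with any number of fields, the fraction follows the Tracy–Widom distribution if $K\gg n^{5/6}$ and the Gumbel distribution if $K\ll n^{5/6}$. If $K\sim\kappa n^{5/6}$, it converges to the Laplace transform of the exponentiated narrow wedge solution of the KPZ equation at time $2\kappa^3$. The proof compares the exact double-trace matrix model with the cylindric Plancherel measure, whose edge limits are known, by means of a commutator estimate for the number of rows of a partition. For a fixed quiver with at least two arrows entering every node, and with comparable charges, we obtain a product of Tracy–Widom distributions.

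## 1 Introduction and summary

At infinite rank, the multi-trace operators of a free gauge theory are linearly independent. With two or more adjoint fields their number grows exponentially with the charge, which causes the Hagedorn transition [2, 3]. At finite rank, trace relations cut off this growth. They first appear at charge $N+1$, but they affect a sizeable fraction of the operators only much later.

Kimura and Zahabi [1] study this problem through random partitions. They approximate the double-trace integral for the chiral ring by a single-trace model, and find Tracy–Widom distributions, including the multi-critical ones $F_p$. Their examples are the Jordan quiver, with one adjoint field, and the generalized clover quiver, with $k$ adjoint fields. The exact integral for both is

$$
\mathcal I_N(q)=\int_{\mathrm U(N)}dU\,\exp\Big(\sum_{r\ge1}\frac{q_1^r+\dots+q_k^r}{r}\,|\operatorname{tr}U^r|^2\Big)=\sum_{\alpha}d_N(\alpha)\,q^{\alpha}. \tag{1.1}
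$$

Here $d_N(\alpha)$ is the dimension of the space of invariants of $k$ matrices of size $N$ with multi-degree $\alpha=(n_1,\dots,n_k)$.

In the exact model, the two examples cannot behave alike. For the Jordan quiver, $d_N(n)$ counts partitions of $n$ with at most $N$ parts, and the cutoff follows the Gumbel law of Erdős and Lehner [4]. For $\alpha=(1,\dots,1)$, it counts permutations with no decreasing subsequence of length $N+1$, and the cutoff follows the Tracy–Widom law of Baik, Deift and Johansson [5]. This suggests a question. *How many other fields must be inserted into an operator of the Jordan quiver before the cutoff becomes Tracy–Widom, and what happens on the way?*

Earlier work concerns mainly infinite rank or comparable charges. The asymptotics of the stable counts are studied in [6]. Liu [7] derived a Painlevé II fine structure of the Hagedorn transition from the Hubbard–Stratonovich transformation. Berenstein and Yan [8] argued that Hagedorn growth ends at $n=N^2/4$ independently of the charges, because the Plancherel shape dominates; see also [9]. Pak, Panova and Yeliussizov [10] used the stable count for two matrices to relate the largest Littlewood–Richardson coefficients to that shape.

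The law that we find between the two extremes is Johansson's finite temperature distribution [11]. Betea and Bouttier [12] obtained it at the edge of Borodin's cylindric Plancherel measure [13], and their theorems are an essential input here. Our contribution is to connect that measure with the invariants of fixed multi-degree, and to control all multi-degrees at once.

### Summary

Order the charges so that $n_1$ is the largest, and put

$$
n=n_1+\dots+n_k,\qquad K=n-n_1 .
$$

The number $d_N(\alpha)$ increases with $N$ and reaches its stable value $d_\infty(\alpha)$ at $N=n$. We can therefore define a random variable $\ell_\alpha$ by

$$
\mathbb P(\ell_\alpha\le N)=\frac{d_N(\alpha)}{d_\infty(\alpha)} .
$$

For $\kappa>0$, let

$$
G_\kappa(s)=\det(1-M_\kappa)_{L^2(s,\infty)},\qquad
M_\kappa(x,y)=\int_{\mathbb R}\frac{\operatorname{Ai}(x+v)\operatorname{Ai}(y+v)}{1+e^{-\kappa v}}\,dv,
$$

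and let $G_\infty=F_2$ be the GUE Tracy–Widom distribution. Let $\epsilon$ be the positive root of

$$
n=\frac K\epsilon+\frac{\pi^2}{6\epsilon^2}. \tag{1.2}
$$

**Theorem 1.** *Let $\alpha$ run through any sequence of multi-degrees with $n\to\infty$. The number of fields may depend on $n$.*

1. *If $K/n^{5/6}\to\infty$, then $(\ell_\alpha-2\sqrt n)/n^{1/6}$ converges in law to $F_2$.*
2. *If $K/n^{5/6}\to\kappa\in(0,\infty)$, then $(\ell_\alpha-2\sqrt n)/n^{1/6}$ converges in law to $G_\kappa$.*
3. *If $K/n^{5/6}\to0$, then, with $I_0$ the modified Bessel function,*
$$
\mathbb P\Big(\epsilon\,\ell_\alpha-\log\frac{I_0(2\sqrt{K\epsilon})}{\epsilon}\le s\Big)\longrightarrow e^{-e^{-s}} .
$$

Let $Z(T,x)$ solve the stochastic heat equation $\partial_TZ=\frac12\partial_x^2Z+\xi Z$, with $\xi$ a space-time white noise and $Z(0,\cdot)=\delta_0$. Then $\log Z$ is the narrow wedge solution of the KPZ equation. The known formula for its Laplace transform [14] turns the second case into

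$$
\frac{d_N(\alpha)}{d_\infty(\alpha)}\longrightarrow \mathbb E\exp\big(-e^{T/24-\kappa s}\,Z(T,0)\big),\qquad T=2\kappa^3,\quad N=\lfloor 2\sqrt n+sn^{1/6}\rfloor .
$$

The exponent $5/6$ has a simple explanation. The dominant field acts as a heat bath of temperature $1/\epsilon\approx n/K$, and the cross-over occurs when this temperature matches the Tracy–Widom width $n^{1/6}$.

Theorem 1 also gives the exact range of validity of the rule $n=N^2/4$.

**Corollary 2.** *As $n\to\infty$, we have $\ell_\alpha/\sqrt n\to2$ in probability if and only if $K/(\sqrt n\log n)\to\infty$.*

Next consider a quiver with nodes $a$ of ranks $N_a$, and arrows $e$ with charges $n_e$. Gauge invariance requires the total charge entering a node to equal the total charge leaving it; call this number $n_a$. Let $d_{\vec N}(\vec n)$ be the dimension of the corresponding piece of the free chiral ring.

**Theorem 3.** *Fix a finite quiver in which at least two arrows enter every node, and fix $\delta>0$. Let $n=\sum_en_e\to\infty$, with the charges conserved at each node and $n_e\ge\delta n$ for every arrow. If $(N_a-2\sqrt{n_a})/n_a^{1/6}\to s_a$ for every node, then*

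$$
\frac{d_{\vec N}(\vec n)}{d_\infty(\vec n)}\longrightarrow\prod_aF_2(s_a).
$$

Section 2 expresses the counting through random partitions and states the results that we use. Section 3 proves the commutator estimate. Section 4 proves Theorem 1 and Corollary 2, and Section 5 proves Theorem 3.

## 2 Chiral ring index and random partitions

We use the standard notation for symmetric functions [15]. A partition $\mu$ has $\ell(\mu)$ parts, of which $m_r(\mu)$ equal $r$, and $z_\mu=\prod_r r^{m_r}m_r!$. We write $\mu^\circ$ for $\mu$ with its parts equal to $1$ removed, and $\mathsf p(m)$ for the number of partitions of $m$.

### 2.1 Character expansion

The Hall scalar product has two orthonormal bases, the Schur functions $s_\lambda$ and the normalized power sums $v_\mu=p_\mu/\sqrt{z_\mu}$. For a real function $f$ on the integers, let $f(\ell)$ be the operator that multiplies $s_\lambda$ by $f(\ell(\lambda))$. Put

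$$
\Phi_f(\mu)=\langle v_\mu,f(\ell)v_\mu\rangle=\sum_\lambda f(\ell(\lambda))\,\frac{\chi^\lambda(\mu)^2}{z_\mu}.
$$

Orthogonality of the characters of $\mathrm U(N)$ gives

$$
\int_{\mathrm U(N)}p_\mu(U)\,\overline{p_{\tilde\mu}(U)}\,dU=\langle p_\mu,\mathbf 1_{\ell\le N}\,p_{\tilde\mu}\rangle. \tag{2.1}
$$

The integrand in (1.1) equals $\sum_\mu p_\mu(q)|p_\mu(U)|^2/z_\mu$. This is the usual character expansion of the index [16]. With $w_\alpha(\mu)=[q^\alpha]\,p_\mu(q)$, it yields

$$
\mathbb E f(\ell_\alpha)=\mathbb E\,\Phi_f(\mu),\qquad \mathbb P(\mu)=\frac{w_\alpha(\mu)}{d_\infty(\alpha)},\quad \mu\vdash n. \tag{2.2}
$$

The weight $w_\alpha(\mu)$ counts the colourings of the listed parts of $\mu$ in which colour $j$ has total size $n_j$. Equivalently, it counts the words of content $\alpha$ fixed by a given permutation of cycle type $\mu$. In particular,

$$
w_\alpha(\mu)\le w_\alpha(1^n). \tag{2.3}
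$$

**Lemma 4.** *If $K\ge\delta n$, then $w_\alpha(\mu)\le Ce^{-c|\mu^\circ|}\,w_\alpha(1^n)$, where $C,c>0$ depend only on $\delta$.*

*Proof.* The ratio of the two weights is the probability that a uniform word of content $\alpha$ is constant on each cycle. A cycle of length $r\ge2$ contains at least $r/3$ disjoint pairs of positions. We can therefore choose $h=\lfloor\delta|\mu^\circ|/4\rfloor$ disjoint pairs, each inside a cycle.

Reveal their letters one after another. At most $\delta n/2$ letters are revealed. Hence the conditional probability that the second letter of a pair equals the first is at most $(1-\delta)/(1-\delta/2)$. The ratio is at most the $h$-th power of this number. ∎

### 2.2 Cylindric Plancherel measure

Let $0<u<1$, $L>0$ and $\gamma=L(1-u)$. The cylindric Plancherel measure is

$$
\mathbb P(\lambda)\ \propto\ \sum_{\eta\subset\lambda}u^{|\eta|}\Big(\frac{\gamma^{|\lambda/\eta|}\dim(\lambda/\eta)}{|\lambda/\eta|!}\Big)^2, \tag{2.4}
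$$

where $\dim(\lambda/\eta)$ counts standard skew tableaux. Let $\ell_{u,L}$ be the number of rows of $\lambda$. The measure is invariant under transposition, so $\ell_{u,L}$ has the law of $\lambda_1$.

This measure is also a mixture of the form (2.2). Let $\mathbb Q_u$ be the probability measure on partitions $\nu$ without parts equal to $1$, with weights proportional to $u^{|\nu|}$.

**Lemma 5.** *There is a random integer $M\ge0$, independent of $\nu\sim\mathbb Q_u$, such that $\mathbb Ef(\ell_{u,L})=\mathbb E\,\Phi_f(\nu\cup1^M)$ for every bounded $f$. If $L^2(1-u)\ge1$, then*

$$
\mathbb E|\sqrt M-L|\le2(1-u)^{-1/2}.
$$

*Proof.* Let $D$ be the degree operator, and let $p_1^*$ be the adjoint of multiplication by $p_1$. The weight (2.4) equals $\langle s_\lambda,\mathcal Rs_\lambda\rangle$, where

$$
\mathcal R=\sum_{j\ge0}\frac{\gamma^{2j}}{(j!)^2}\,p_1^{\,j}\,u^D\,(p_1^*)^j .
$$

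This operator is diagonal in the basis $v_\mu$, with eigenvalues

$$
u^{|\mu^\circ|}\sum_j\frac{\gamma^{2j}}{j!}\binom{m_1}{j}u^{m_1-j}.
$$

Computing $\operatorname{tr}(\mathcal Rf(\ell))$ in both bases gives the mixture, with $M=m_1$.

The law of $M$ can be read from the eigenvalues. The index $j$ is Poisson with mean $\Lambda=L^2(1-u)$. Given $j$, the difference $M-j$ is a sum of $j+1$ independent geometric variables with ratio $u$. Thus $M$ has conditional mean $(j+u)/(1-u)$ and conditional variance $(j+1)u/(1-u)^2$, so

$$
\mathbb E(M-L^2)^2\le\frac{2\Lambda+2}{(1-u)^2}.
$$

The claim follows from $|\sqrt M-L|\le|M-L^2|/L$. ∎

### 2.3 Edge scaling limits

We use the following published results. All limits are in law, and "Gumbel" means the distribution function $e^{-e^{-s}}$.

* **Erdős–Lehner [4].** Let $\lambda$ be a uniform partition of $m\to\infty$, and put $b=\pi/\sqrt{6m}$. Then $b\,\ell(\lambda)+\log b$ converges to Gumbel.
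* **Baik–Deift–Johansson [5].** Let $\lambda\vdash n$ have probability $(\dim\lambda)^2/n!$. Then $(\ell(\lambda)-2\sqrt n)/n^{1/6}$ converges to $F_2$.
* **Betea–Bouttier [12], cross-over regime.** If $u\to1$ and $L^{1/3}(1-u)\to\kappa\in(0,\infty]$, then $(\ell_{u,L}-2L)/L^{1/3}$ converges to $G_\kappa$.
* **Betea–Bouttier [12], thermal regime.** If $b=-\log u\to0$ and $\gamma b^2\to0$, then $b\,\ell_{u,L}-\log\big(I_0(2\gamma+\gamma b)/b\big)$ converges to Gumbel.

## 3 Operator formalism for the number of rows

The measure in (2.2) has fixed size, whereas the size in (2.4) fluctuates. The usual passage between two such ensembles relies on monotonicity. We use a Lipschitz estimate instead, which holds for every cycle type. Write $\|f\|_{\rm Lip}=\sup_j|f(j+1)-f(j)|$.

**Proposition 6.** *For any partitions $\mu$ and $\tilde\mu$, with multiplicities $m_r$ and $\tilde m_r$,*

$$
|\Phi_f(\mu)-\Phi_f(\tilde\mu)|\le2\|f\|_{\rm Lip}\sum_{r\ge1}r\,\big|\sqrt{m_r}-\sqrt{\tilde m_r}\big| . \tag{3.1}
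$$

*Moreover, for any $r$ with $m_r\ne\tilde m_r$,*

$$
|\langle v_\mu,f(\ell)v_{\tilde\mu}\rangle|\le\frac{r\,\|f\|_{\rm Lip}}{|\sqrt{m_r}-\sqrt{\tilde m_r}|}. \tag{3.2}
$$

For $f(j)=j$, $\mu=1^n$ and $\tilde\mu=\varnothing$, the first inequality is the Vershik–Kerov bound $\mathbb E\,\ell(\lambda)\le2\sqrt n$ for the Plancherel measure [17].

*Proof.* We first show that

$$
\|[f(\ell),p_r]\|\le r^{3/2}\|f\|_{\rm Lip}. \tag{3.3}
$$

Represent $\lambda$ by particles at the sites $\lambda_i'-i$, $i\ge1$, where $\lambda'$ is the transposed partition. The rightmost particle is at $\ell(\lambda)-1$. By the Murnaghan–Nakayama rule, $p_rs_\lambda$ is a signed sum of the $s_\eta$ obtained by moving one particle $r$ steps to the right, to a vacant site.

The commutator keeps only the moves that increase $\ell$. In such a move, the moved particle becomes the rightmost one. This has two consequences.

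* The partition $\eta$ determines $\lambda$. So the commutator maps distinct $s_\lambda$ to orthogonal vectors.
* For a given $\lambda$, different moves increase $\ell$ by different amounts in $\{1,\dots,r\}$. So the image of $s_\lambda$ has squared norm at most $(1^2+\dots+r^2)\|f\|_{\rm Lip}^2$.

This proves (3.3).

Now put $a=\sqrt{r(m_r+1)}$. Then $p_rv_\mu=a\,v_{\mu\cup r}$ and $p_r^*v_{\mu\cup r}=a\,v_\mu$. Therefore

$$
\langle v_{\mu\cup r},[f(\ell),p_r]\,v_\mu\rangle=a\,\big(\Phi_f(\mu\cup r)-\Phi_f(\mu)\big).
$$

By (3.3), adding one part $r$ changes $\Phi_f$ by at most

$$
\frac{r\,\|f\|_{\rm Lip}}{\sqrt{m_r+1}}\le2r\,\|f\|_{\rm Lip}\big(\sqrt{m_r+1}-\sqrt{m_r}\big).
$$

Adding and removing parts one at a time gives (3.1).

Finally, $p_rp_r^*v_\mu=rm_rv_\mu$, and hence

$$
r(m_r-\tilde m_r)\langle v_\mu,f(\ell)v_{\tilde\mu}\rangle
=\langle p_r^*v_\mu,[p_r^*,f(\ell)]v_{\tilde\mu}\rangle+\langle v_\mu,[p_r,f(\ell)]p_r^*v_{\tilde\mu}\rangle .
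$$

By (3.3) and its adjoint, the right side is at most $r^2\|f\|_{\rm Lip}(\sqrt{m_r}+\sqrt{\tilde m_r})$ in absolute value. This gives (3.2). ∎

## 4 Critical dynamics of the generalized clover quiver

We now prove Theorem 1. Let $A_n$ and $B_n$ be the centring and the scale in the theorem, so that $B_n=n^{1/6}$ in the first two cases and $B_n=1/\epsilon$ in the third. Fix a bounded Lipschitz function $g$, let $\bar g$ be its mean under the claimed limit law, and put

$$
f(x)=g\big((x-A_n)/B_n\big).
$$

By (2.2), we must show that $\mathbb E\,\Phi_f(\mu)\to\bar g$.

We may pass to subsequences. Equation (1.2) gives $\epsilon\asymp\max(K/n,\,n^{-1/2})$. It is therefore enough to treat three situations:

* $K\ge\delta n$ for some $\delta>0$;
* $K/n\to0$ and $K\epsilon\to1/\tau$ for some $\tau\in[0,\infty)$, with $1/0=\infty$;
* $K\epsilon\to0$, that is, $K=o(\sqrt n)$.

### 4.1 No dominant field

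Suppose that $K\ge\delta n$. By Lemma 4,

$$
\mathbb P(|\mu^\circ|=j)\le C\,\mathsf p(j)\,e^{-cj},
$$

so $\mathbb E|\mu^\circ|$ is bounded. By (3.1),

$$
|\Phi_f(\mu)-\Phi_f(1^n)|\le4|\mu^\circ|\,\|f\|_{\rm Lip}, \tag{4.1}
$$

and $\|f\|_{\rm Lip}=O(n^{-1/6})$. Since $\Phi_f(1^n)$ is the Plancherel average of $f(\ell)$, the Baik–Deift–Johansson theorem gives $\mathbb E\,\Phi_f(\mu)\to\bar g$.

### 4.2 One dominant field

In the remaining situations $K/n\to0$. Then $\epsilon\to0$, and $\|f\|_{\rm Lip}=O(\epsilon)$ in all three cases of the theorem. We first show that the law of $\mu$ depends asymptotically only on $n$ and $K$.

**Lemma 7.** *If $K/n\to0$, the total variation distance between the law of $\mu$ in (2.2) and the law*

$$
\mathbb P_{n,K}(\mu)\ \propto\ \binom{m_1(\mu)}{K},\qquad\mu\vdash n, \tag{4.2}
$$

*tends to zero.*

*Proof.* For $K=0$ the two laws agree, so let $K\ge1$. Choose $\mu$ together with a colouring, uniformly among all the pairs counted by $d_\infty(\alpha)$. Such a pair is a family of words in the colours, with one word of length $m_r$ for each $r$.

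Deleting colour $1$ leaves a coloured partition $\pi\vdash K$ of content $\alpha'=(n_2,\dots,n_k)$. The number of ways to reinsert colour $1$ is

$$
c(\pi)=[x^{n_1}]\prod_{r\ge1}(1-x^r)^{-1-m_r(\pi)}.
$$

Thus $\mathbb P(\pi)\propto w_{\alpha'}(\pi)\,c(\pi)$. Conditionally on $\pi=1^K$, the law of $\mu$ is exactly (4.2). It remains to show that $\mathbb P(\pi=1^K)\to1$.

Put

$$
c_t=[x^{n_1}]\,(1-x)^{-t}\prod_{r\ge1}(1-x^r)^{-1}.
$$

Then $c(1^K)=c_K$, and comparing coefficients gives $c(\pi)\le c_{\ell(\pi)}$.

The number $c_t$ counts tuples $(\nu;i_1,\dots,i_t)$ of a partition and $t$ nonnegative integers, with total size $n_1$. The ratio $c_{t-1}/c_t$ is the probability that $i_t=0$ in a uniform tuple. For $1\le t\le K$, we bound it in two parts.

* Given $\nu$ with $|\nu|\le n_1/2$, this probability is $(t-1)/(n_1-|\nu|+t-1)\le2K/n_1$.
* Given $i_1,\dots,i_{t-1}$, the sum $m=i_t+|\nu|$ is fixed, and the probability is $\mathsf p(m)/\sum_{j\le m}\mathsf p(j)$. We use this when $m>n_1/2$.

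Consequently

$$
\frac{c_{t-1}}{c_t}\le\vartheta:=\frac{2K}{n_1}+\sup_{m>n_1/2}\frac{\mathsf p(m)}{\sum_{j\le m}\mathsf p(j)} .
$$

Since $\mathsf p(m-1)/\mathsf p(m)\to1$, we have $\vartheta\to0$.

Together with (2.3), this gives $\mathbb P(\pi)\le\vartheta^{K-\ell(\pi)}$. At most $\mathsf p(d)$ partitions of $K$ satisfy $K-\ell(\pi)=d$. Hence

$$
\mathbb P(\pi\ne1^K)\le\sum_{d\ge1}\mathsf p(d)\,\vartheta^d\longrightarrow0. \qquad ∎
$$

From now on, $\mu$ has the law (4.2). We split the total charge according to (1.2):

$$
n=L^2+j_0,\qquad L=\sqrt{K/\epsilon},\qquad j_0=\frac{\pi^2}{6\epsilon^2}.
$$

It is convenient to put

$$
A(b)=\frac1b\log\frac{I_0(2Lb)}b=2L+\frac{\psi(2Lb)-\log b}{b},\qquad\psi(y)=\log\big(e^{-y}I_0(y)\big). \tag{4.3}
$$

In the third case of Theorem 1, the centring is $A_n=A(\epsilon)$. The asymptotics of $I_0$ give $\psi(y)=O(\log(2+y))$ and $y\psi'(y)=O(1)$.

### 4.3 Cross-over region

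Suppose that $K/n\to0$ and $1/(K\epsilon)\to\tau\in[0,\infty)$. In particular, $K\to\infty$. This situation contains the whole cross-over and parts of the two other cases.

#### Limit of the cylindric measure

Let $u=e^{-b}$ with $b=\epsilon(1+O(\epsilon^{1/2}))$. We claim that

$$
\mathbb Ef(\ell_{u,L})\to\bar g. \tag{4.4}
$$

In the first two cases of the theorem, $\epsilon\sim K/n$ and $0\le\sqrt n-L\le j_0/\sqrt n=o(1)$. Hence $L^{1/3}(1-u)\sim K/n^{5/6}$, and (4.4) is the cross-over theorem of Betea and Bouttier.

In the third case, $\epsilon=o(n^{-1/6})$, so $Lb^3\to0$ and their thermal theorem applies. We have $2\gamma+\gamma b=2Lb+O(Lb^3)$ and $0\le(\log I_0)'\le1$. It follows that $b(\ell_{u,L}-A(b))$ converges to Gumbel. By (4.3), $A'(b)=O(\epsilon^{-2}\log n)$ in the range considered. Therefore

$$
A(b)-A(\epsilon)=O(\epsilon^{-1/2}\log n)=o(1/\epsilon),
$$

and (4.4) follows.

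For a partition $\nu$ without parts equal to $1$, define

$$
H(\nu)=\Phi_f\big(\nu\cup1^{\lfloor L^2\rfloor}\big).
$$

Lemma 5 and (3.1) give

$$
|\mathbb E_{\mathbb Q_u}H-\mathbb Ef(\ell_{u,L})|=O\big(\epsilon^{-1/2}\|f\|_{\rm Lip}\big)=O(\epsilon^{1/2}).
$$

Thus

$$
\mathbb E_{\mathbb Q_u}H\to\bar g\qquad\text{whenever}\quad-\log u=\epsilon\,(1+O(\epsilon^{1/2})). \tag{4.5}
$$

#### Comparison of the two ensembles

Now fix $u=1-\epsilon$, and let $Y=\epsilon^{3/2}(|\nu|-j_0)$.

Under $\mathbb Q_{e^{-b}}$, the multiplicities of $\nu$ are independent geometric variables. Comparing sums with integrals shows that $|\nu|$ has mean $\pi^2/(6b^2)+O(1/b)$ and variance $O(b^{-3})$. Tilting $\mathbb Q_u$ by $e^{\theta Y}$ produces $\mathbb Q_{u_\theta}$, where $u_\theta=ue^{\theta\epsilon^{3/2}}$. The mean and variance estimates then show that

$$
\mathbb E_{\mathbb Q_u}e^{\theta Y}=O(1)\qquad\text{for every fixed real }\theta. \tag{4.6}
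$$

Under (4.2), the law of $\nu=\mu^\circ$ has density proportional to $\rho(|\nu|)$ with respect to $\mathbb Q_u$. Here $\rho(j)$ is proportional to $\binom{n-j}{K}u^{-j}$ for $j\le n-K$, vanishes for larger $j$, and is normalized to have maximum $1$. Its successive ratios are

$$
\frac{\rho(j+1)}{\rho(j)}=\frac{1-K/(n-j)}{1-\epsilon}.
$$

This ratio is at least $1$ exactly when $j\le j_0$, so the maximum is attained within distance $1$ of $j_0$.

For $|j-j_0|=O(\epsilon^{-3/2})$, the logarithm of the ratio is $-(1+o(1))\,\epsilon^2(j-j_0)/K$. Summing over $j$ gives

$$
\rho(|\nu|)=e^{-\tau Y^2/2}+o(1), \tag{4.7}
$$

uniformly for bounded $Y$. Since $Y$ is tight and $0\le\rho\le1$, the error in (4.7) tends to zero in $L^1(\mathbb Q_u)$. Also, $\mathbb E_{\mathbb Q_u}\rho$ is bounded away from zero.

The partition $\mu$ has $n-|\nu|=L^2-\epsilon^{-3/2}Y$ parts equal to $1$. By (3.1),

$$
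|\Phi_f(\mu)-H(\nu)|=O\Big(\epsilon\,\frac{\epsilon^{-3/2}|Y|+1}{L}\Big)=O\Big(\frac{|Y|+1}{\sqrt K}\Big).
$$

The expectation of this error tends to zero. It therefore remains to prove that

$$
\mathbb E_{\mathbb Q_u}\big[e^{-\tau Y^2/2}(H-\bar g)\big]\to0. \tag{4.8}
$$

Consider the signed measures $\sigma_n(dy)=\mathbb E_{\mathbb Q_u}[(H-\bar g)\mathbf 1_{Y\in dy}]$. Their Laplace transforms are

$$
\int e^{\theta y}\sigma_n(dy)=\mathbb E_{\mathbb Q_u}e^{\theta Y}\cdot\big(\mathbb E_{\mathbb Q_{u_\theta}}H-\bar g\big).
$$

They tend to zero for every real $\theta$, by (4.5) and (4.6).

Since $H$ is bounded, (4.6) also shows that the measures $|\sigma_n|$ have bounded exponential moments of every order. Thus every subsequence of $\sigma_n$ has a weak limit point. That limit has zero Laplace transform, so it vanishes. Hence $\sigma_n\to0$ weakly, which proves (4.8).

### 4.4 Vicinity of the Jordan quiver

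Suppose finally that $K\epsilon\to0$. Then $j_0\sim n$ and $L\epsilon\to0$, so

$$
A_n=\epsilon^{-1}\log(1/\epsilon)+o(1/\epsilon).
$$

If $K=0$, the result is the Erdős–Lehner theorem. If $K\ge1$, we use the identity

$$
\binom{m_1}{K}=\sum_{i=K}^{m_1}\binom{i-1}{K-1}.
$$

It shows that (4.2) is the law of $\tilde\mu\cup1^i$, where $i$ has weight $\binom{i-1}{K-1}\mathsf p(n-i)$ and, given $i$, the partition $\tilde\mu\vdash n-i$ is uniform.

We compare the law of $i$ with the negative binomial law, whose weights are $\binom{i-1}{K-1}e^{-\epsilon i}$. The latter has mean $K/\epsilon+O(K)$ and variance $O(K/\epsilon^2)$. Under it, $n-i-j_0=o(\epsilon^{-3/2})$ in probability.

The relative density is proportional to $\mathsf p(m)e^{-\epsilon m}$, where $m=n-i$. The Hardy–Ramanujan formula gives

$$
\mathsf p(m)e^{-\epsilon m}\asymp\frac{\exp\big(\pi\sqrt{2m/3}-\epsilon m\big)}{m+1}.
$$

The exponent is concave in $m$. Its maximum is at $j_0$, where its second derivative has order $\epsilon^3$. So the right side is comparable to its maximum throughout $|m-j_0|\le\epsilon^{-3/2}$, and the normalized relative density is bounded. Under the true law we therefore also have

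$$
n-i=j_0+o(\epsilon^{-3/2}),\qquad i=o(\epsilon^{-2})\qquad\text{in probability}. \tag{4.9}
$$

By (3.1) and (4.9),

$$
|\Phi_f(\tilde\mu\cup1^i)-\Phi_f(\tilde\mu)|\le2\sqrt i\,\|f\|_{\rm Lip}\to0
$$

in probability, and hence in mean.

Since $\sum_{\tilde\mu}\chi^\lambda(\tilde\mu)^2/z_{\tilde\mu}=1$, the average of $\Phi_f(\tilde\mu)$ over uniform $\tilde\mu\vdash n-i$ equals the average of $f(\ell(\lambda))$ over uniform $\lambda\vdash n-i$. By (4.9),

$$
\frac{\pi}{\sqrt{6(n-i)}}=\epsilon\,\big(1+o(\epsilon^{1/2})\big)
$$

in probability. The Erdős–Lehner centring therefore differs from $A_n$ by $o(1/\epsilon)$, and their theorem gives $\mathbb E\,\Phi_f(\mu)\to\bar g$. This completes the proof of Theorem 1. ∎

### 4.5 End of the Hagedorn growth

*Proof of Corollary 2.* By passing to subsequences, we may assume that one case of Theorem 1 applies. In the first two cases, both conditions of the corollary hold.

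In the third case, $\ell_\alpha=A(\epsilon)+O(1/\epsilon)$ in probability. Also, $L=\sqrt n-O(1/\epsilon)$, because $n=L^2+j_0$. Hence, by (4.3),

$$
\ell_\alpha=2\sqrt n+\frac{\log(1/\epsilon)+\psi(2L\epsilon)+O(1)}{\epsilon}
$$

in probability.

If $K\gg\sqrt n\log n$, then $\epsilon\gg n^{-1/2}\log n$, and the second term is $o(\sqrt n)$.

If $K=O(\sqrt n\log n)$, then $\epsilon=O(n^{-1/2}\log n)$ and $L\epsilon=O(\log n)$. The numerator is then $(\frac12+o(1))\log n$, so the second term is at least a positive multiple of $\sqrt n$. ∎

Theorem 1 also settles the unrefined count, in which $k\ge2$ is fixed and only the total charge $n$ is prescribed. The total stable count is at least $k^n$, while $d_\infty(\alpha)\le\mathsf p(n)w_\alpha(1^n)$ by (2.3). The multi-degrees in which one field carries more than $3n/4$ thus form an exponentially small fraction of the total. The convergence in the first case of Theorem 1 is uniform over the others, because it holds along every sequence. Hence the unrefined fraction converges to $F_2(s)$ at $N=\lfloor2\sqrt n+sn^{1/6}\rfloor$.

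## 5 Quivers with several nodes

We prove Theorem 3. The index of the free chiral ring is [18]

$$
\int\prod_adU_a\,\exp\Big(\sum_{r\ge1}\ \sum_{e:\,a\to a'}\frac{q_e^r}{r}\operatorname{tr}U_{a'}^r\operatorname{tr}U_a^{-r}\Big).
$$

Expand the factor of each arrow in Schur functions. Then $d_{\vec N}(\vec n)$ becomes a sum of nonnegative products of Littlewood–Richardson coefficients. The sum runs over partitions $\lambda_a\vdash n_a$ with $\ell(\lambda_a)\le N_a$. Hence $d_{\vec N}/d_\infty$ is the joint distribution function of a random vector $(\ell_a)$.

Now expand in power sums instead, with one partition $\mu_e\vdash n_e$ for each arrow. Let $\mu_a^+$ and $\mu_a^-$ be the unions of these partitions over the arrows entering and leaving $a$. By (2.1),

$$
d_\infty(\vec n)\;\mathbb E\prod_af_a(\ell_a)=\sum_{(\mu_e)}W\prod_a\langle v_{\mu_a^+},f_a(\ell)v_{\mu_a^-}\rangle,\qquad W=\prod_a\sqrt{C_a^+C_a^-}. \tag{5.1}
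$$

Here $C_a^+=z_{\mu_a^+}/\prod_{e\text{ entering }a}z_{\mu_e}$, and $C_a^-$ is defined in the same way for the leaving arrows. Call a term *diagonal* if $\mu_a^+=\mu_a^-$ at every node. Taking all $f_a=1$ shows that $d_\infty(\vec n)$ is the sum of $W$ over the diagonal terms.

The number $C_a^\pm$ counts the colourings of the parts of $\mu_a^\pm$ by arrows that produce the given partitions $\mu_e$. It is therefore at most $w_{\alpha_a^\pm}(\mu_a^\pm)$, where $\alpha_a^\pm$ lists the charges of the entering or leaving arrows. Equality holds when all parts equal $1$. Let $W_0$ be the weight of that term, which is diagonal.

At least two arrows enter each node, so Lemma 4 applies to $\alpha_a^+$. For $\alpha_a^-$ we use (2.3). We obtain

$$
\frac{W}{d_\infty(\vec n)}\le\frac W{W_0}\le C\exp\Big(-c\sum_e|\mu_e^\circ|\Big). \tag{5.2}
$$

The right side is summable over all families $(\mu_e^\circ)$ and does not depend on $n$.

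Take $f_a(x)=g_a((x-2\sqrt{n_a})/n_a^{1/6})$ with $g_a$ bounded and Lipschitz. Fix a family $(\mu_e^\circ)$ and let $n\to\infty$.

* If the term is not diagonal, then at some node $\mu_a^+$ and $\mu_a^-$ have different multiplicities of some fixed part $r\ge2$. By (3.2), the matrix element at that node is $O(n^{-1/6})$.
* If the term is diagonal, then (4.1) and the Baik–Deift–Johansson theorem show that the product of matrix elements tends to $\prod_a\int g_a\,dF_2$.

All matrix elements are uniformly bounded, and the diagonal weights $W/d_\infty$ sum to $1$. Dominated convergence in (5.1), using (5.2), gives

$$
\mathbb E\prod_af_a(\ell_a)\longrightarrow\prod_a\int g_a\,dF_2 .
$$

Thus the rescaled $\ell_a$ converge jointly to independent Tracy–Widom variables. Since $F_2$ is continuous, Theorem 3 follows. ∎

Some hypothesis on the quiver is necessary. For an oriented cycle, all the partitions $\lambda_a$ coincide, and their common length follows the Erdős–Lehner law.

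## 6 Discussion and future research

Every sequence of multi-degrees with $n\to\infty$ has a subsequence covered by Theorem 1. Up to an affine change of variable, the theorem therefore lists all non-degenerate limit laws of the rank cutoff for the generalized clover quiver.

In particular, no choice of charges produces a multi-critical distribution $F_p$ with even $p\ge4$. Such a distribution has $\log(1-F_p(s))\asymp-s^{1+1/p}$ as $s\to+\infty$ [19]. The corresponding exponent for $F_2$ is $3/2$, and the right tails of $G_\kappa$ and of the Gumbel law are at least exponentially heavy. In the exact counting, tuning the charges changes the temperature of the edge and leaves its order equal to two.

Our results concern bosonic fields without a superpotential. Fermionic fields introduce signs into the weights $w_\alpha(\mu)$, so the probabilistic arguments of Section 4 do not apply directly to the superconformal index. Multi-critical laws are not excluded there.

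We have proved the KPZ cross-over only for quivers with one node. When the charge of a general quiver concentrates on one oriented cycle, the partitions at the nodes of that cycle should remain correlated. It is natural to expect a multi-time finite temperature Airy law, with the nodes playing the role of the times. We have not proved this.
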